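# The Price of Perturbation: The Sample Complexity of Similarity Testing Has Infinitely Many Phases

Claude

*Autonomous unpublished manuscript*

## Abstract

The Perturbed Variation (PV) of Harel and Mannor is the least mass that must travel farther than $\epsilon$ when one distribution is transported to another. It was introduced for testing whether two samples come from similar distributions. We determine how many samples this task requires on $[0,1]^d$, in every fixed dimension. The null hypothesis lets mass $\theta_0$ travel farther than $\epsilon$, and the alternative forces mass $\theta$ to travel farther than $r\ge2\epsilon$. Our lower and upper bounds match in all four parameters up to subpolynomial factors. They match up to logarithmic factors when $\epsilon/r$ is polynomially small. Unlike known rates for equality testing and tolerant testing in total variation, the answer has infinitely many polynomial regimes, one for each even moment. The lower bound holds for all tests. It is attained by a test that learns a flow network from the data and examines a hierarchy of its cuts.

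## 1 Introduction

Two data sources are rarely identical, so it is often more useful to ask whether they are similar. Harel and Mannor [1] formalized this by letting every point move a distance $\epsilon$ at no cost. They proposed tests with sample size of order $\epsilon^{-d}/\theta^2$ for an effect of size $\theta$. Their lower bound concerns only their own estimator. It leaves open how much a different test could save.

There appears to be considerable room. With $k$ cells and fixed accuracy, learning a distribution takes order $k$ samples, while testing equality of two distributions takes order $k^{2/3}$. One might hope that a null hypothesis with zero PV costs no more than equality.

We show how far this hope is justified. Let $k=r^{-d}$ count the cells at the resolution of the alternative, and let $\delta=\epsilon/r$. For the null hypothesis of zero PV and a fixed $\theta$, the sample complexity is $k^{2/3}+k\delta^2$, up to logarithms. For small $\theta$ it is, up to subpolynomial factors, the largest term of the infinite sequence
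$$\frac{k^{1/2}}{\theta^2},\qquad \frac{k^{3/4}\delta^{3}}{\theta^2},\qquad \frac{k^{5/6}\delta^{20/3}}{\theta^2},\qquad\dots$$
Each term is the largest for some range of $\delta$. At $r=2\epsilon$, no test improves on $\epsilon^{-d}/\theta^2$ by a polynomial factor.

## 2 The Similarity Testing Problem

Throughout, $P$ and $Q$ are distributions on $[0,1]^d$, and distances are in $\|\cdot\|_\infty$, as in the analysis of [1]. Positive constants $c,C$ depend only on $d$ and may change between lines. The PV is
$$\mathrm{PV}(P,Q,\epsilon)=\min_{X\sim P,\,Y\sim Q}\mathbb P(\|X-Y\|_\infty>\epsilon)=\sup_{F\text{ closed}}\big(P(F)-Q(F^\epsilon)\big).\tag{1}$$
Here $F^\epsilon$ is the closed $\epsilon$-neighborhood of $F$, and the second equality is Strassen's theorem [2].

**Definition 1.** The sample complexity $n^*$ is the least $n$ for which some test, given $n$ independent observations from each of $P$ and $Q$, distinguishes
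$$\mathcal H_0:\mathrm{PV}(P,Q,\epsilon)\le\theta_0\qquad\text{from}\qquad\mathcal H_1:\mathrm{PV}(P,Q,r)\ge\theta$$
with both error probabilities at most $1/3$.

The errors are treated symmetrically, so this covers both types of test in [1]. Except in Proposition 2, we assume
$$0<r\le\tfrac14,\qquad 0\le\epsilon\le\tfrac r2,\qquad 0<\theta\le\tfrac1{12},\qquad 0\le\theta_0\le\tfrac\theta2.$$
We write $k=r^{-d}$, $\delta=\epsilon/r$ and $L=\log(k/\theta)$.

### 2.1 The Need for Two Radii

The hypotheses in [1] share one radius. Without assumptions on the distributions, some gap is necessary.

**Proposition 2.** If $d\ge2$ and $r=\epsilon\le1/4$, then $n^*=\infty$.

*Proof.* For $t\in[0,\frac12]$, put $u_t=(t,\frac12-t,0,\dots,0)$ and $v_t=u_t+(\epsilon,\epsilon,0,\dots,0)$. Then $\|u_t-v_{t'}\|_\infty=\epsilon+|t-t'|$. For random $t$ and $t'$, the PV between the laws of $u_t$ and $v_{t'}$ is therefore the total variation (TV) between the laws of $t$ and $t'$. Apply Theorem 3 below with arbitrarily large $N$. ∎

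For uniform $t$ and $t'$, this example has PV zero and empirical PV one almost surely. Thus the convergence bound [1, Theorem 3] does not hold as stated, and we do not use it. The sample size $O(k/\theta^2)$ is valid once $r\ge2\epsilon$ (Procedure 1), and it is our baseline.

## 3 Related Work

The closest results concern discrete distributions. Chan, Diakonikolas, Valiant and Valiant [3] settled equality testing. Canonne, Jain, Kamath and Li [4] settled tolerant testing up to a logarithm. We use their lower bounds.

**Theorem 3** ([3]; [4, Theorem 1.2]). For two unknown distributions on $N\ge2$ points, distinguishing $\mathrm{TV}\le\theta_0$ from $\mathrm{TV}\ge\theta$ requires at least
$$c\left(\frac{N^{2/3}}{\theta^{4/3}}+\frac{\sqrt N}{\theta^2}+\frac N{\log N}\Big(\frac{\theta_0}{\theta^2}+\frac{\theta_0^2}{\theta^4}\Big)\right)$$
samples.

This bound transfers to our problem, but it does not depend on $\epsilon$. In the other direction, random rounding to a grid reduces our problem to tolerant testing with tolerance $\theta_0+C\delta$. That reduction gives nothing once $\delta$ exceeds $\theta$. For example, take $\theta_0=0$, $\theta=k^{-1/2}$ and $\delta=k^{-1/24}$. Up to logarithms, these results and the baseline place $n^*$ between $k^{3/2}$ and $k^2$. We show that it is $k^{13/8}$.

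Do Ba et al. [5] study closeness testing and estimation in Earth Mover's Distance. Hore and Barber [6] certify similarity through a blurred TV. The PV also determines the optimal adversarial risk [7, 8], whose estimation is studied by Jog [9]. To our knowledge, this literature does not determine the trade-off between the two radii. Proposition 2 only motivates our formulation, and we claim no novelty for it.

Several of our tools are established. Ingster [10] and Kania et al. [11] study tolerant testing in $\ell_p$ norms. Moment matching and unbiased polynomial statistics are standard in functional estimation [12, 13]. Our first lower bound construction hides empty regions as in support size estimation [13]. Procedure 2 is a weighted quadratic test of the kind used in [3, 4]. The hierarchy of cuts is due to Räcke [14], and we use it in the form given by Li, Rao and Wang [15].

## 4 Analysis

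This section states the results; the proofs are in Appendix A. For integers $m\ge1$, with $0^0=1$, define
$$A_m(\delta)=\frac{(k\delta^{4m-4})^{1-\frac1{2m}}}{\theta^2},\qquad B_m(\delta)=\frac{k\delta^{4m-4}}{\theta^2}\Big(\frac{\theta_0}\theta\Big)^{\frac2{2m-1}},\qquad \Gamma(\delta)=k\min\Big\{\frac\delta\theta,\frac{\delta^2}{\theta^2}\Big\}.$$
The rate is
$$\Psi(\delta)=\frac{k^{2/3}}{\theta^{4/3}}+\frac{k\theta_0}{\theta^2}+\Gamma(\delta)+\sup_{m\ge1}\big(A_m(\delta)+B_m(\delta)\big).$$
At $\delta=0$ this is the rate of [4]. The terms $\Gamma$, and $A_m,B_m$ for $m\ge2$, are the price of perturbation.

**Theorem 4.** $\;n^*\le L^C\,\Psi\big(\min\{1,L^C\delta\}\big)$. In addition, $n^*\le Ck/\theta^2$.

Our main result is that every term is necessary.

**Theorem 5.** $\;n^*\ge c\,\Psi(\delta/4)/(\log k)^8$.

**Corollary 6.** Uniformly in all parameters,
$$\big|\log\big(n^*/\Psi(\delta)\big)\big|\le C\sqrt{L\log L}.$$
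If $\delta\le k^{-a}$ for a fixed $a>0$, then $n^*$ and $\Psi(\delta)$ agree up to a power of $L$ whose exponent depends only on $a$ and $d$.

We give three consequences for $\theta_0=0$, the relaxed two-sample problem of [1].

**Comparable radii.** For $r=2\epsilon$, taking $m=\lceil\sqrt{\log k}\,\rceil$ in Theorem 5 gives
$$e^{-C\sqrt{\log k}}\,\frac k{\theta^2}\le n^*\le C\frac k{\theta^2}.$$
Neither exponent in the baseline can be improved, even in one dimension.

**Fixed effect size.** For $m\ge2$ we have $\theta^2A_m\le\max\{1,k\delta^4\}$. For fixed $\theta$, it follows that $n^*$ is $k^{2/3}+k\delta^2$ up to logarithms. Perturbations are essentially free until $\epsilon$ reaches $r^{1+d/6}$.

**Small effect size.** Let $\theta\le k^{-1/2}$ and $\delta=k^{-a}$. Then $\Psi$ is of order $\sup_mA_m$. Comparing exponents shows that $A_{m+1}>A_m$ exactly when
$$a<a_m:=\frac1{8m^2+8m-4}.$$
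Every $a_m$ is therefore a phase transition.

| Range of $a$ | $\theta^2n^*$, up to logarithms |
|---|---|
| $a\ge1/12$ | $k^{1/2}$ |
| $1/44\le a\le1/12$ | $k^{3/4}\delta^3$ |
| $1/92\le a\le1/44$ | $k^{5/6}\delta^{20/3}$ |
| $a_m\le a\le a_{m-1}$ | $(k\delta^{4m-4})^{1-1/(2m)}$ |

## 5 Statistical Inference

A small example explains both the rate and the tests. Join two atoms by a segment of length $2r$ carrying uniform mass $b$, which we call a *bridge*. Moves of length $\epsilon$ can pass mass $\delta b/2$ across the bridge. Moves of length $r$ can pass only $b/2$. The null therefore permits small imbalances on all bridges, while the alternative may put large imbalances on a few.

A violation on a fraction $\delta^{2m-2}$ of the bridges can be concealed from all moments below $2m$, up to constants in $\delta$. Detecting the next moment costs $A_m$. When $\theta_0>0$, rare larger imbalances can conceal the higher moments too, which gives $B_m$. Finally, a light bridge is hard to distinguish from a missing one, which gives $\Gamma$.

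For arbitrary distributions, the role of bridges is played by cuts in a grid whose edge capacities are local masses. There are exponentially many cuts. Our test estimates the capacities and uses Räcke's decomposition to keep only polylogarithmically many partitions. It then examines each part with an even moment chosen according to the ratio of its boundary capacity to its mass. The procedures appear in Appendix A.1.

## 6 Discussion

Allowing all mass to move a little has a different statistical cost from allowing a little mass to move anywhere. A quadratic statistic is nearly optimal for the second kind of tolerance [4]. The first produces a separate regime for every even moment.

Our bounds determine all polynomial exponents for $r\ge2\epsilon$ in fixed dimension. They leave open the subpolynomial factors, the dependence on $d$, and the growth of $n^*$ as $r$ decreases to $\epsilon$.

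## References

[1] M. Harel and S. Mannor. The perturbed variation. *NIPS*, 2012. arXiv:1210.4006.

[2] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.

[3] S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

[4] C. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. *COLT*, 2022. arXiv:2106.13414.

[5] K. Do Ba, H. L. Nguyen, H. N. Nguyen and R. Rubinfeld. Sublinear time algorithms for Earth Mover's Distance. *Theory Comput. Syst.*, 2011.

[6] R. Hore and R. F. Barber. Distribution-free certificate of similarity between distributions with blurred total variation distance. arXiv:2602.05862.

[7] A. N. Bhagoji, D. Cullina and P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

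[8] M. S. Pydi and V. Jog. Adversarial risk via optimal transport and optimal couplings. *ICML*, 2020.

[9] V. Jog. Reverse Euclidean and Gaussian isoperimetric inequalities for parallel sets with applications. arXiv:2006.09568.

[10] Yu. I. Ingster. On testing a hypothesis which is close to a simple hypothesis. *Theory Probab. Appl.*, 2001.

[11] L. Kania, T. Manole, L. Wasserman and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717.

[12] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[13] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

[14] H. Räcke. Minimizing congestion in general networks. *FOCS*, 2002.

[15] J. Li, S. Rao and D. Wang. Congestion-approximators from the bottom up. *SODA*, 2025. arXiv:2407.04976.

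## A Supplementary Material

### A.1 Hypothesis Testing Procedures

**Procedure 1 (baseline).** Round the observations to a set of $Ck$ points, moving each by at most $r/8$. Reject if the empirical PV at radius $3r/4$ exceeds $3\theta/4$.

The other procedures use three independent batches. Each batch contains independent $\mathrm{Poi}(n)$ numbers of observations from $P$ and from $Q$. This takes at most $Cn$ observations, except with probability $0.01$.

**The grid.** Let $\rho=1/\lceil12/r\rceil$, so that $r/13\le\rho\le r/12$. Let $(V,E)$ be the nearest-neighbor graph on $\rho\mathbb Z^d\cap[0,1]^d$. It has at most $Ck$ vertices and edges. For $S\subset V$, let $\partial S$ be its edge boundary and let $\varphi_S$ be the piecewise multilinear interpolation of $1_S$. A vector evaluated on a set means its sum over that set.

Round each observation $x$ independently to a vertex $v$ with probability $\varphi_{\{v\}}(x)$. Call the rounded distributions $p,q$, and put $\Delta=p-q$ and $s=p+q$. For an edge $e$, let $O_e$ be the closed ball of radius $2\rho$ about its midpoint, and define
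$$w_e=\min\{P(O_e),Q(O_e)\}.$$
Each point lies in at most $C_0=C_0(d)$ of these balls, so $w(E)\le C_0$.

**First batch.** Let $\ell=\lceil C\log k\rceil$. Each of the masses $u=P(O_e),Q(O_e),s_v$ has an observed count $N\sim\mathrm{Poi}(nu)$. Put $\bar u=2(N+\ell)/n$. With probability at least $0.99$, all these estimates satisfy
$$\max\{u,1/n\}\le\bar u\le4u+4\ell/n.\tag{2}$$
Indeed, Markov's inequality for $2^{\pm N}$ bounds each of $\mathbb P(N>2nu+\ell)$ and $\mathbb P(N<nu/2-\ell)$ by $2^{-\ell}$. Let $\bar w_e$ be the smaller of the two estimates for $O_e$. It satisfies (2) with $u=w_e$. We condition on (2) from now on.

**The moment test.** The input is a family of disjoint sets $S\subset V$, weights $b_S>0$, an even integer $j$ and a threshold $\tau>0$. The target is
$$M=\sum_S\frac{\Delta(S)^j}{b_S^{j-1}}.$$
Let $X_S,Y_S$ be the two counts of $S$ in the third batch. Define $H_j$ by
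$$(1+z)^X(1-z)^Y=\sum_jH_j(X,Y)\,z^j/j!.$$
The test rejects if $\hat M=\sum_Sn^{-j}H_j(X_S,Y_S)/b_S^{j-1}$ is at least $\tau/2$.

**Procedure 2 (quadratic test).** Put $b_v=\bar w(\partial\{v\})+\bar s_v$. By (2), $b(V)\le C_1(1+k\ell/n)$ for a constant $C_1$. Run the moment test on the singletons, with $j=2$ and $\tau=\theta^2/(C_1(1+k\ell/n))$.

The last procedure uses the following result.

**Theorem 7** ([14, 15]). Consider a connected graph on $N$ vertices whose positive edge capacities $\hat w$ differ by a factor of at most $W$. There are nested partitions $\Pi_1,\dots,\Pi_D$, running from the singletons to the whole vertex set, and a number $\alpha\ge1$, with $D,\alpha\le C\log^C(NW)$, such that the following holds. If a zero-sum vector $g$ satisfies $|g(S)|\le\hat w(\partial S)$ for every part $S$, then $|g(F)|\le\alpha\hat w(\partial F)$ for every vertex set $F$.

We apply it to the capacities
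$$\hat w_e=(\bar w_e/4-\ell/n)_++\frac{\theta}{4|E|}.$$
By (2), they satisfy $W\le Ck/\theta$ and
$$\hat w_e\le w_e+\frac{\theta}{4|E|},\qquad w_e\le4\hat w_e+\frac{4\ell}n.\tag{3}$$
By repeating partitions and increasing $\alpha$, we fix $D,\alpha\le L^C$ independently of the data and of $n$. With sufficiently large constants, set
$$R=\lceil CL\rceil,\qquad\beta=\frac\theta{8D},\qquad\zeta=C\alpha R\delta,\qquad\eta=C\sqrt{k\ell/n}.$$

Let $\mu$ be the probability vector proportional to $\bar s_v+1/k$. When $n\ge k\ell$, its normalizing constant is at most $C$, so
$$s(S)\le C\mu(S),\qquad |S|\le Ck\mu(S).\tag{4}$$
For each part $S$, define
$$t_S=\frac{\hat w(\partial S)}{C_0\alpha},\qquad b_S=t_S+\beta\mu(S).$$
When $\zeta\le1/2$, the *order* of $S$ is the unique $m\ge1$ with
$$\zeta^{2m}b_S<\beta\mu(S)\le\zeta^{2m-2}b_S.\tag{5}$$
Since $b_S/(\beta\mu(S))\le CkD/\theta<4^R$, every order is at most $R$.

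**Procedure 3 (hierarchical test).**

1. For each part $S$, let $\tilde\Delta(S)$ be the difference of its two counts in the second batch, divided by $n$. Call $S$ *large* if $|\tilde\Delta(S)|>2\eta\mu(S)$, and *small* otherwise.
2. For each partition, sum $|\tilde\Delta(S)|$ over its large parts with $|\tilde\Delta(S)|>b_S/2$. Reject if a sum is at least $\beta/4$.
3. For each partition and each $m\le R$, run the moment test on its small parts of order $m$, with $j=2m$ and $\tau=\beta/(2R)$. Reject if any of these tests rejects.

### A.2 Proof of Theorem 4

We state three lemmas, deduce the theorem, and then prove the lemmas.

**Lemma 8.** Suppose $\delta\le1/13$.

(a) Under $\mathcal H_0$, we can write $\Delta=\Delta'+\Delta''$, where $\|\Delta''\|_1\le2\theta_0$ and $|\Delta'(S)|\le13d\,\delta\,w(\partial S)$ for all $S\subset V$.

(b) Under $\mathcal H_1$, some $S\subset V$ has $\Delta(S)\ge\theta/2+w(\partial S)/C_0$.

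**Lemma 9.** Suppose $\delta\le1/13$. Under $\mathcal H_1$, some partition $\Pi_i$ satisfies $\sum_{S\in\Pi_i}(|\Delta(S)|-b_S)_+\ge\beta$, with the weights of Procedure 3.

**Lemma 10.** Let $0<\gamma<1$. The moment test distinguishes $M\le\tau/4$ from $M\ge\tau$ with error at most $\gamma$, provided that
$$n\ge\frac{32j^2}\gamma\Big(\tau^{-2}\sum_Ss(S)^j\,b_S^{2-2j}\Big)^{1/j}.$$

*Proof of Theorem 4.* After the rounding in Procedure 1, the PV at radius $3r/4$ is at most $\theta/2$ under $\mathcal H_0$ and at least $\theta$ under $\mathcal H_1$. With $Ck/\theta^2$ observations, both rounded distributions are learned within TV distance $\theta/10$ with probability at least $2/3$. By (1), the PV is 1-Lipschitz in TV in each argument. Hence $n^*\le Ck/\theta^2$.

If $\zeta>1/2$, this proves the theorem, because $\Psi(1)\ge k/\theta^2$. It also does so if $\theta_0\ge\beta/32$, because then $B_1\ge L^{-C}k/\theta^2$. Assume therefore that $\zeta\le1/2$ and $\theta_0<\beta/32$. In particular, $\delta\le1/13$. Take $n=L^{C'}\Psi(\zeta)$, where the constant $C'$ is chosen last. Let $c_1$ be a sufficiently small constant.

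**Case 1: $\delta^2+\theta_0\le c_1\theta^2$.** We use Procedure 2. Under $\mathcal H_1$, Lemma 8(b) gives $\|\Delta\|_1\ge\theta$. Cauchy–Schwarz then gives $M\ge\theta^2/b(V)\ge\tau$.

Under $\mathcal H_0$, consider which of $|\Delta_v'|$ and $|\Delta_v''|$ is larger. Since $|\Delta_v|\le b_v$, we obtain
$$M\le\sum_v\Big(\frac{4(\Delta_v')^2}{b_v}+2|\Delta''_v|\Big)\le C(\delta^2+\theta_0).$$
This is at most $\tau/4$, because $c_1$ is small and $n\ge Ck\ell(\delta^2+\theta_0)/\theta^2$.

Finally, (2) gives $s_v^2/b_v^2\le\min\{1,ns_v\}$, and these terms sum to at most $C\min\{k,n\}$. Lemma 10 with $\gamma=0.01$ therefore applies if
$$n\ge C\theta^{-2}\big(\sqrt k+k\ell/\sqrt n\big).$$
The terms $A_1$ and $k^{2/3}/\theta^{4/3}$ of $\Psi$ ensure this.

**Case 2: $\delta^2+\theta_0>c_1\theta^2$.** We use Procedure 3. Here $\Gamma(\delta)+k\theta_0/\theta^2\ge ck(1+\delta/\theta)$, so
$$n\ge k\ell+CRk\ell\delta/\beta.\tag{6}$$
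There are at most $2|V|$ distinct parts. By Bernstein's inequality and (4), with probability at least $0.99$ all of them satisfy
$$|\tilde\Delta(S)-\Delta(S)|\le C\big(\sqrt{s(S)\ell/n}+\ell/n\big)\le\eta\mu(S).$$
Condition on this event. On large parts, $|\Delta(S)|$ and $|\tilde\Delta(S)|$ agree within a factor of two. On small parts, $|\Delta(S)|\le3\eta\mu(S)$.

*The alternative.* In the partition of Lemma 9, the parts with $|\Delta(S)|>b_S$ have $\sum|\Delta(S)|\ge\beta$. If large parts contribute at least $\beta/2$, Step 2 rejects. Otherwise the small parts of some order $m$ contribute at least $\tau$. For these parts $\Delta(S)^{2m}/b_S^{2m-1}\ge|\Delta(S)|$, so the corresponding moment test has $M\ge\tau$.

*The null.* Lemma 8(a), together with (3), (4), (6) and $|\partial S|\le2d|S|$, gives
$$|\Delta'(S)|\le C\alpha\delta b_S+\frac{C\delta k\ell}n\mu(S)\le\frac{\max\{\zeta b_S,\beta\mu(S)\}}{32R}\le\frac{b_S}{32}.\tag{7}$$
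A part counted in Step 2 has $|\Delta(S)|>b_S/4$. Hence $|\Delta''(S)|\ge|\Delta(S)|/2\ge|\tilde\Delta(S)|/4$. Every sum in Step 2 is thus at most $8\theta_0<\beta/4$.

Now let $S$ be a small part of order $m$. If $|\Delta''(S)|\le|\Delta'(S)|$, then (5) and (7) bound its contribution to $M$ by $\beta\mu(S)/(16R)$. Otherwise $|\Delta(S)|\le2|\Delta''(S)|$, and (5) gives $|\Delta(S)|/b_S\le3\eta\zeta^{2m-2}/\beta$. Summing over the parts,
$$M\le\frac\tau8+4\theta_0\Big(\frac{3\eta\zeta^{2m-2}}\beta\Big)^{2m-1}.$$
This is at most $\tau/4$ when
$$n\ge Ck\ell\,\zeta^{4m-4}\beta^{-2}(32\theta_0/\tau)^{2/(2m-1)}.$$
The right side is at most $L^CB_m(\zeta)$, uniformly in $m$, so the condition holds.

*The sampling error.* For $j=2m$, (4) and (5) give
$$\sum_Ss(S)^jb_S^{2-2j}\le C^j\Big(\frac{\zeta^{2m-2}}\beta\Big)^{2j-2}\sum_S\mu(S)^{2-j},\qquad\sum_S\mu(S)^{2-j}\le(Ck)^{j-1}.$$
Take $\gamma=1/(100DR)$. The requirement of Lemma 10 is then at most
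$$Cj^2\gamma^{-1}R\,\beta^{-2}(k\zeta^{4m-4})^{1-1/j}\le L^CA_m(\zeta).$$
A union bound over the $DR$ moment tests completes this case. In both cases the total error probability is below $1/3$. ∎

*Proof of Lemma 8.* (a) Take an optimal coupling at radius $\epsilon$. Split $\Delta_v=\mathbb E[\varphi_{\{v\}}(X)-\varphi_{\{v\}}(Y)]$ into the contribution $\Delta'_v$ of the event $\|X-Y\|_\infty\le\epsilon$ and the remainder $\Delta''_v$. Then $\|\Delta''\|_1\le2\theta_0$.

Suppose that $\|X-Y\|_\infty\le\epsilon\le\rho$ and $\varphi_S(X)\ne\varphi_S(Y)$. The segment from $X$ to $Y$ meets a grid cube on which $\varphi_S$ is not constant. This cube has an edge $e\in\partial S$, and both $X$ and $Y$ lie in $O_e$. For a given $e$, that has probability at most $w_e$. Since $\varphi_S$ is $(d/\rho)$-Lipschitz, $|\Delta'(S)|\le(d\epsilon/\rho)\,w(\partial S)$.

(b) By (1), some closed $F$ has $P(F)-Q(F^r)\ge\theta/2$. Let $f$ be the distance to $F$, and put
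$$S_1=V\cap\{f\le4\rho\},\qquad N_1=\{\rho\le f\le7\rho\},$$
$$S_2=V\cap\{f\le9\rho\},\qquad N_2=\{6\rho\le f\le12\rho\}.$$
For $e\in\partial S_i$ we have $O_e\subset N_i$. Therefore $w(\partial S_1)\le C_0P(N_1)$ and $w(\partial S_2)\le C_0Q(N_2)$. Moreover, $N_2\subset F^r$ and
$$1_F\le\varphi_{S_1}\le1_{F^r\setminus N_2},\qquad1_F+1_{N_1}\le\varphi_{S_2}\le1_{F^r}.$$
It follows that
$$\Delta(S_1)\ge\frac\theta2+\frac{w(\partial S_2)}{C_0},\qquad\Delta(S_2)\ge\frac\theta2+\frac{w(\partial S_1)}{C_0}.$$
Choose the set with the smaller boundary capacity. ∎

*Proof of Lemma 9.* The partitions form a tree whose leaves are the vertices. Route $\Delta$ on this tree, so that the edge above $S$ carries $|\Delta(S)|$. Decompose this flow into leaf-to-leaf paths without cancellation. Visit the tree edges in turn, and remove just enough path flow to bring the load above $S$ down to at most $t_S$. The total removed is at most
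$$G=\sum_i\sum_{S\in\Pi_i}(|\Delta(S)|-t_S)_+.$$
Apply Theorem 7 to $C_0\alpha$ times the remaining demand. For every $F\subset V$, this gives $\Delta(F)\le\hat w(\partial F)/C_0+G$.

By Lemma 8(b) and (3), some $F$ has $\Delta(F)\ge\theta/4+\hat w(\partial F)/C_0$. Hence $G\ge\theta/4$, and some partition contributes at least $2\beta$. Replacing $t_S$ by $b_S$ in that partition loses at most $\beta$. ∎

*Proof of Lemma 10.* Let $X,Y$ be independent Poisson variables with means $\lambda,\lambda'$, and put $\Phi(z)=(1+z)^X(1-z)^Y$. Then
$$\mathbb E\,\Phi(z)\Phi(z')=\exp\big((\lambda-\lambda')(z+z')+(\lambda+\lambda')zz'\big).$$
Comparing coefficients gives $\mathbb E\hat M=M$ and
$$\operatorname{Var}\hat M=\sum_{l=1}^j\binom jl^2l!\sum_S\Big(\frac{s(S)}n\Big)^l\Delta(S)^{2j-2l}\,b_S^{2-2j}.$$
Put $h=\sum_S(s(S)/n)^jb_S^{2-2j}$. The terms of $M$ are nonnegative, so their squares sum to at most $M^2$. By Hölder's inequality, the inner sum is at most $h^{l/j}M^{2-2l/j}$.

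The hypothesis says that $j^2h^{1/j}\le\gamma\tau^{2/j}/32$. Since $\binom jl^2l!\le j^{2l}/l!$,
$$\operatorname{Var}\hat M\le(e^{\gamma/32}-1)\max\{M,\tau\}^2\le\frac\gamma{16}\max\{M,\tau\}^2.$$
An error requires a deviation of at least $\max\{M,\tau\}/4$. Chebyshev's inequality finishes the proof. ∎

### A.3 Proof of Theorem 5

The auxiliary notation of this section is independent of the previous two. Write $[u]$ for a unit point mass. For a signed measure $\sigma$, write $\sigma_\pm$ for its positive and negative parts and $\|\sigma\|$ for the sum of their masses.

Place $J=\lfloor1/(4r)\rfloor^d\ge8^{-d}k$ parallel segments of length $2r$ in the cube, at mutual distance at least $2r$. Consider a segment with endpoints $u,u'$ and uniform probability measure $U$. The *bridge* with parameters $(s,b,x)$, where $b\ge0$ and $|x|\le s$, is the pair of measures
$$(s+x)[u]+(s-x)[u']+bU,\qquad s[u]+s[u']+bU.\tag{8}$$
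Put a bridge on each segment. Sum the first measures and the second measures, and divide both sums by $Z=\sum_i(2s_i+b_i)$. This defines $P$ and $Q$.

**Lemma 11.** These distributions satisfy
$$\mathrm{PV}(P,Q,\epsilon)\le\frac1Z\sum_i|x_i|\,1\{|x_i|>\delta b_i/2\},\qquad\mathrm{PV}(P,Q,r)\ge\frac1Z\sum_i(|x_i|-b_i/2)_+.$$

We draw the bridges independently from a prior $\pi_0$ or $\pi_1$. The *Poisson experiment* observes, on each segment, two independent Poisson processes with intensities (8).

**Lemma 12.** Suppose that $Z\ge z$ always, and that $\mathcal H_i$ holds with probability at least $0.9$ under $\pi_i$ for $i=0,1$. If the two laws of the Poisson experiment are within TV distance $0.1$, then $n^*\ge z/100$.

**Lemma 13** (Chebyshev extrapolation).

(a) Let $m\ge2$ and $h>0$. There are $m$ nodes in $[0,h]$ with the following property. For $y>h$, the signed measure $\nu^y$ on the nodes that reproduces $g(y)$ for all polynomials $g$ of degree less than $m$ satisfies $\|\nu^y\|\le(4y/h)^{m-1}$.

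(b) Let $K\ge2$ and $0\le y\le h$. There is a finitely supported signed measure on $[h/K^2,h]$, of norm at most 9, that reproduces $g(y)$ for all polynomials $g$ of degree at most $K$.

*Proof of Theorem 5.* For distributions supported on the $2J$ endpoints, the PV at either radius equals TV. Theorem 3 therefore accounts for the terms $k^{2/3}/\theta^{4/3}$, $k\theta_0/\theta^2$, $A_1$ and $B_1$. This settles the case $\delta=0$. It also settles the case $J<1600$, where $\Psi\le C/\theta^2$.

Assume now that $\delta>0$ and $J\ge1600$. Fix an integer $K$ with $2\le K\le C\log k$ and
$$\sum_{j>K}\frac{16^j}{j!}\le\frac1{400J}.\tag{9}$$
In every prior below, $x=\pm\sqrt y$ with an independent fair sign.

**Step 1: missing bridges give $n^*\ge c\,\Gamma(\delta)/K^6$.** Put
$$t=\frac{\min\{1,\delta/\theta\}}{10^5K^3},\qquad X=\frac\delta{2K^2},\qquad x_0=\frac{tX}K,\qquad s_0=\frac{x_0}{12\theta}.$$
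Then $x_0\le s_0$ and $3000t^2\le s_0$. We take $s=s_0+b$, so a prior is a law of $(b,y)$.

Apply Lemma 13(b) twice. Let $\nu_1$ on $[K^{-2},1]$ reproduce evaluation at $0$, and let $\nu_2$ on $[X^2/K^2,X^2]$ reproduce evaluation at $x_0^2$. Define
$$\sigma=\iint\frac{x_0^2}y\big([(b,y)]-[(b,0)]\big)\,\nu_1(db)\,\nu_2(dy).$$
This measure has total mass zero and norm at most $162t^2$. On its support, $|x|\le\delta b/2\le s$. Let $\pi_0$ and $\pi_1$ be
$$\tfrac12\sigma_+\qquad\text{and}\qquad\tfrac12\sigma_-+\tfrac12[(0,x_0^2)],$$
each completed to a probability measure by an atom at $(0,0)$. Then
$$2(\pi_1-\pi_0)=[(0,x_0^2)]-[(0,0)]-\sigma.$$
This annihilates $b^iy^j$ for all $i,j\le K$. For $j=0$ that is immediate, and for $j\ge1$ it follows from the choice of $\nu_1$ and $\nu_2$. Thus the priors have equal moments in $(b,x)$ up to degree $K$.

Under $\pi_0$, Lemma 11 gives $\mathrm{PV}(P,Q,\epsilon)=0$. Under $\pi_1$, we have $\mathbb Eb\le41t^2$. By the Markov and Chebyshev inequalities, with probability at least $1-0.041-4/J\ge0.9$ both of the following hold:

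- $\sum_ib_i\le1000t^2J$, and hence $Z=\sum_i(2s_0+3b_i)\le3s_0J$.
- At least $J/4$ bridges have $b=0$ and $|x|=x_0$.

On this event, $\mathrm{PV}(P,Q,r)\ge x_0/(12s_0)=\theta$.

To compare the experiments, we work in the convolution algebra of finite signed measures on point configurations. For a finite signed measure $\lambda$, let $\lambda^\sharp$ be its image on one-point configurations, minus its total mass placed on the empty configuration. This map is linear, and $\|\lambda^\sharp\|\le2\|\lambda\|$. A Poisson process with intensity $\lambda\ge0$ has law $\exp(\lambda^\sharp)$.

View one bridge as a single process on two copies of its segment. Its intensity is $\lambda_0+b\lambda_1+x\lambda_2$, where $\lambda_0\ge0$ is fixed, $\|\lambda_1\|=6$ and $\|\lambda_2\|=2$. Its law is
$$\exp(\lambda_0^\sharp)*\sum_{j\ge0}\frac{(b\lambda_1^\sharp+x\lambda_2^\sharp)^{*j}}{j!}.$$
The terms with $j\le K$ have the same average under both priors. Since $b,|x|\le1$, the $j$th term has norm at most $16^j/j!$. By (9), the TV distance for all $J$ bridges is below $0.1$. Lemma 12 with $z=2s_0J$ gives $n^*\ge c\,\Gamma(\delta)/K^6$.

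**Step 2: a common setup for the remaining terms.** Fix $m\ge2$ and put $\psi=(\delta/4)^{2m-2}\le\delta$. No constant below depends on $m$. The two terms to be obtained are
$$A=\theta^{-2}(k\psi^2)^{1-1/(2m)},\qquad B=\theta^{-2}k\psi^2(\theta_0/\theta)^{2/(2m-1)}.$$
If $J\psi^2<1600$, both are at most $C/\theta^2$ and are covered by $A_1$. Otherwise both are at most $k\psi^2/\theta^2$. If also $\psi<240\theta$, this is at most $Ck\min\{1,\delta^2/\theta^2\}\le C\Gamma(\delta)$, which Step 1 covers. We may therefore assume
$$J\psi^2\ge1600,\qquad\psi\ge240\theta.$$

Give all bridges the same $s$, to be chosen, and the same $b=240\theta s/\psi\le s$. Then $2Js\le Z\le3Js$, and only $y$ is random. Suppose that $\sigma$ is a signed measure on $[0,s^2]$ with
$$\textstyle\int d\sigma=0,\qquad\|\sigma\|\le20/\psi,\qquad\sigma(\{b^2\})=1.\tag{10}$$
Let $\pi_1$ and $\pi_0$ be $\psi\sigma_+/20$ and $\psi\sigma_-/20$, each completed by an atom at $0$. The added atom has mass at least $1/2$.

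Under $\pi_1$, Chebyshev's inequality shows that at least $J\psi/40$ bridges have $|x|=b$, with probability at least $1-80/(J\psi)\ge0.95$. On this event Lemma 11 gives
$$\mathrm{PV}(P,Q,r)\ge\frac{\psi b}{240s}=\theta.$$

Only the two endpoint counts of the first process depend on $x$. Let $\mathcal L_x$ be their likelihood ratio relative to $x=0$. A direct Poisson calculation gives $\mathbb E_{x=0}[\mathcal L_x\mathcal L_{x'}]=e^{2xx'/s}$. The $\pi_0$-mixture has likelihood ratio at least $1/2$. So for one bridge, the divergence of the $\pi_1$-mixture from the $\pi_0$-mixture satisfies
$$\chi^2\le2\sum_{j\ge1}\frac{(2/s)^{2j}D_j^2}{(2j)!},\qquad D_j=\frac\psi{20}\int y^j\,d\sigma.\tag{11}$$
If $J\chi^2\le1/200$, the full experiments are within TV distance $\frac12\sqrt{e^{1/200}-1}<0.1$.

Finally, apply Lemma 13(a) with $h=\delta^2b^2/4$. For $y\ge b^2$, define $\sigma^y=[y]-\nu^y$. Then
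$$\|\nu^y\|\le(y/b^2)^{m-1}/\psi,\qquad\|\sigma^y\|\le2(y/b^2)^{m-1}/\psi.\tag{12}$$

**Step 3: rare violations give $n^*\ge cA$.** Take $\sigma=\sigma^{b^2}$, which satisfies (10). The prior $\pi_0$ is supported on $[0,h]$, so $\mathrm{PV}(P,Q,\epsilon)=0$ under it.

We have $D_j=0$ for $j<m$. For $j\ge m$, the bound $h^j/\psi\le4^{m-1}b^{2j}$ gives $|D_j|\le\psi(2b)^{2j}$. Choose $s$ so that
$$\frac{8b^2}s=8\Big(\frac{240\theta}\psi\Big)^2s=\frac{(J\psi^2)^{-1/(2m)}}{20}.$$
This quantity is less than one, so (11) gives
$$J\chi^2\le2J\psi^2(8b^2/s)^{2m}\le1/200.$$
Lemma 12 now yields
$$n^*\ge Js/50=c\,\theta^{-2}(J\psi^2)^{1-1/(2m)}\ge cA.$$

**Step 4: outliers under the null give $n^*\ge cB/K^8$.** We may assume $\theta_0>0$. Put
$$\xi=\Big(\frac{\theta_0}{1200\,\theta}\Big)^{1/(2m-1)}<1,\qquad s=\Big(\frac{\psi\xi}{240\,\theta K}\Big)^2.$$
Then $b=\xi\sqrt s/K$ and $B\le CK^2ks$. If $s<1$, then $B\le CK^2k\min\{1,\delta^2/\theta^2\}\le CK^2\Gamma(\delta)$, and Step 1 suffices. Assume therefore that $s\ge1$.

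By Lemma 13(b), choose $\nu$ on $[s/K^2,s]$ that reproduces evaluation at $b^2<s/K^2$. Let $\omega$ be the monic polynomial whose roots are the $m$ nodes. Define
$$\sigma=\sigma^{b^2}-\int\frac{\omega(b^2)}{\omega(y)}\,\sigma^y\,\nu(dy).$$
The nodes lie in $[0,b^2)$, so $0<\omega(b^2)/\omega(y)\le(b^2/y)^m$ on the support of $\nu$. Together with (12), this verifies (10). The support of $\sigma$ lies in $[0,s]\subset[0,s^2]$.

Let $g$ be a polynomial of degree at most $K$. The quantity $\int g\,d\sigma^y$ is the error at $y$ of interpolating $g$ at the nodes. It therefore equals $\omega(y)$ times a polynomial of degree at most $K$. By the choice of $\nu$, we get $\int g\,d\sigma=0$. Thus $D_j=0$ for $j\le K$. Both priors live on $[0,s]$, so $|D_j|\le s^j$ for all $j$. By (9) and (11),
$$J\chi^2\le2J\sum_{j>K}\frac{4^j}{(2j)!}\le\frac1{200}.$$

It remains to check the null. On $\{y>h\}$, the prior $\pi_0$ is at most $(\psi/20)(b^2/y)^m|\nu|(dy)$. Since $b/\sqrt y\le\xi$ on the support of $\nu$,
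$$\mathbb E_{\pi_0}\big[|x|\,1\{|x|>\delta b/2\}\big]\le\tfrac12\psi b\,\xi^{2m-1}.$$
Lemma 11 and $Z\ge2Js$ give
$$\mathbb E_{\pi_0}\mathrm{PV}(P,Q,\epsilon)\le\frac{\psi b\,\xi^{2m-1}}{4s}=\frac{\theta_0}{20}.$$
So $\mathcal H_0$ holds with probability at least $0.95$. Lemma 12 gives $n^*\ge Js/50\ge cB/K^2$.

Every term of $\Psi(\delta/4)$ is now bounded by $C(\log k)^8n^*$, uniformly in $m$. ∎

*Proof of Lemma 11.* By symmetry, take $x>0$. Suppose $x\le\delta b/2$. Shift the uniform part toward $u'$ by $2rx/b\le\epsilon$, stopping at $u'$. This delivers mass $x$ to $u'$. Fill the vacated interval with the excess mass $x$ at $u$. No mass has moved farther than $\epsilon$. If instead $x>\delta b/2$, move mass $x$ directly from $u$ to $u'$. This proves the first bound.

For the second, use (1) with the set of heavier endpoints of the bridges that have $|x_i|>b_i/2$. Each such endpoint has $P$-mass $(s_i+|x_i|)/Z$, and its $r$-neighborhood has $Q$-mass $(s_i+b_i/2)/Z$. ∎

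*Proof of Lemma 12.* Let $n=\lfloor z/100\rfloor$. We may assume $n\ge1$. Suppose that a valid test uses $n$ observations from each distribution.

Given the bridges, each of the two processes consists of $\mathrm{Poi}(Z)$ independent observations from $P$ or $Q$. By Chebyshev's inequality, both have at least $n$ points with probability at least $0.97$. In that event, run the test on $n$ randomly chosen points of each. Otherwise accept.

Under $\pi_0$, this rejects with probability at most $0.1+0.9/3=0.4$. Under $\pi_1$, it rejects with probability at least $0.9\cdot0.97\cdot\frac23>0.58$. This contradicts the TV bound, so $n^*>n$. ∎

*Proof of Lemma 13.* Interpolate at the $j+1$ extremal points of the Chebyshev polynomial $T_j$, rescaled to the interval. At a point $y$ outside the interval, the Lagrange weights alternate in sign. Their absolute values therefore sum to $|T_j(\tilde y)|$, where $\tilde y$ is the rescaled point. This is at most $(|\tilde y|+\sqrt{\tilde y^2-1})^j$.

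In (a), take $j=m-1$ and note that $|\tilde y|\le2y/h$. In (b), take $j=K$ and note that $|\tilde y|\le(K^2+1)/(K^2-1)$. The bound becomes $((K+1)/(K-1))^K\le9$. If $y$ lies in the interval, use $[y]$. ∎

### A.4 Proof of Corollary 6

The function $\Psi$ is nondecreasing. It therefore suffices to compare its values at $\delta_1=\delta/4$ and $\delta_2=\min\{1,L^C\delta\}$. Put $\Lambda=4L^C$, so that $\delta_2\le\Lambda\delta_1$, and fix an integer $m_0\ge1$.

Passing from $\delta_1$ to $\delta_2$ multiplies $\Gamma$, and each $A_m$ and $B_m$ with $m\le m_0$, by at most $\Lambda^{4m_0}$. For $m>m_0$, both $A_m(\delta_2)$ and $B_m(\delta_2)$ are at most
$$\theta^{-2}\max\{1,k\delta_2^{4m_0-4}\}\le A_1+k^{1/(2m_0)}A_{m_0}(\delta_2).\tag{13}$$
Hence $\Psi(\delta_2)\le C\Lambda^{4m_0}k^{1/(2m_0)}\Psi(\delta_1)$. Taking $m_0=\lceil\sqrt{L/\log L}\,\rceil$ proves the first claim.

If $\delta\le k^{-a}$, take $m_0=1+\lceil1/(4a)\rceil$. The left side of (13) is then at most $\Lambda^{4m_0}A_1$. Therefore $\Psi(\delta_2)\le C\Lambda^{4m_0}\Psi(\delta_1)$, which proves the second claim. ∎
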